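\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Mix}{\operatorname{Mix}}
\newcommand{\Ht}{\widetilde H}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bw}{\mathbf w}
\newcommand{\bu}{\mathbf u}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\gf}{\nabla\mathbf f}

\title{Minimax rate of decentralized conditional gradient methods\\
for any known sequence of spectral gaps}
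\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize an average of convex $L$-smooth functions over a set of diameter $\rho$ on a time-varying network. In each round a node computes one gradient, solves one linear minimization problem and communicates once. The contraction factors $\lambda_t\in[0,1]$ of the network are arbitrary and are revealed to the nodes as the method runs. Let $H$ be the largest $m$ such that the first $T$ rounds contain $m$ disjoint intervals, each of length at least $m$ and with $\prod\lambda_t\le1/2$. If $H\ge24$ and the initial local gradients differ by at most $L\rho$, the optimal error, in the worst case over networks and dimensions, is $\Theta(L\rho^2/H^2)$. The lower bound covers randomized methods and can exceed both the oracle bound and the communication bound by a power of $T$. We extend the result to $\delta$-similar functions, up to a factor $\log^2(2L/\delta)$, and extend the upper bound to random networks.
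\end{abstract}

\section*{Introduction}

The conditional gradient method of Frank and Wolfe \cite{FW,LP} minimizes a smooth convex function over a compact convex set $D$ without projections. It accesses $D$ through a linear minimization oracle (LMO), which returns a minimizer of a given linear function. After $T$ calls its error is $O(L\rho^2/T)$, where $L$ is the smoothness constant and $\rho$ is the diameter of $D$. This rate is optimal in high dimension \cite{Jaggi,Lan}. We use the following variant, which returns a point with a small gap $G_j$.

\begin{algorithm}[ht]
\caption{Conditional gradient method $\mathrm{CG}(\varphi,u_0,s)$}\label{alg:cg}
\begin{algorithmic}[1]
\FOR{$j=0,\dots,4s-1$}
\STATE $v_j\in\arg\min_{v\in D}\ip{\nabla\varphi(u_j)}{v}$, \quad $G_j=\ip{\nabla\varphi(u_j)}{u_j-v_j}$
\STATE $\alpha_j=2/(j+2)$ if $j<2s$, and $\alpha_j=1/s$ otherwise
\STATE $u_{j+1}=(1-\alpha_j)u_j+\alpha_jv_j$
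\ENDFOR
\ENSURE the point $u_j$ with the smallest $G_j$
\end{algorithmic}
\end{algorithm}

Wai et al.\ \cite{Wai} gave a decentralized version of the method, and Vedernikov, Rogozin and Gasnikov \cite{VRG} extended it to time-varying graphs on $N$ nodes. They assume that every round contracts disagreement by a fixed factor $\lambda<1$. With $\chi=1/(1-\lambda)$, their error bound is $O(N\chi^2L\rho^2/T)$. With multi-step consensus they obtain accuracy $\varepsilon$ in $O(\chi L\rho^2/\varepsilon)$ exchanges. The sliding method of \cite{LQX} also uses $O(1/\varepsilon)$ exchanges, with $O(1/\varepsilon^2)$ LMO calls. For unconstrained problems, $O(\chi/\sqrt\varepsilon)$ exchanges are known to suffice \cite{LiLin}.

We replace the fixed factor by an arbitrary sequence $\lambda_t\in[0,1]$ that the nodes learn as they go, so the network may be disconnected for unboundedly long periods. For local functions that are convex and smooth on $\R^d$, and apart from an exponentially small term caused by the initial gradients, the results are as follows.
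\begin{itemize}
\item For every such sequence the optimal error is $\Theta(L\rho^2/H^2)$, with $H\ge24$ as in the abstract (Theorems \ref{th:up} and \ref{th:low}). The lower bound uses a suitably chosen network and a large dimension. The total numbers of LMO calls and of exchanges do not determine this rate. In an example in Section \ref{sec:ex}, each count alone permits error $1/T$, but the optimal error is of order $T^{-2/3}$.
\item For constant $\lambda$ the error is $O(L\rho^2/T+\chi^2L\rho^2/T^2)$ once $T$ exceeds a constant multiple of $\chi$. The leading term depends on neither $N$ nor $\chi$.
\item If the local functions are $\delta$-similar, $O(\chi\log(2L/\delta)\sqrt{\delta\rho^2/\varepsilon})$ exchanges give accuracy $\varepsilon\le\delta\rho^2$. The number of LMO calls per node remains $O(L\rho^2/\varepsilon)$ (Corollary \ref{cor:const}).
\end{itemize}

Several ingredients are known. Solving the subproblems of an accelerated method by conditional gradient steps is the sliding technique of Lan and Zhou \cite{LZ}. Using the local function with a linear correction as a model of the global function goes back to DANE \cite{DANE}; accelerated versions that do not work in the LMO model are given in \cite{Tian,JRS}. We absorb tracking errors into Bregman divergences as Li and Lin do \cite{LiLin}. The lower bound uses a chain split between two parties \cite{AS}, a variant of the moving star of \cite{Kov}, decreasing offsets \cite{Nem}, and random frames with flattened functions \cite{WS}. Feasible sets whose LMO reveals one direction at a time appear in \cite{GL}. The new element of our construction is a single chain along which LMO calls and communication must alternate.

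\section{Decentralized optimization}

\subsection{Problem statement}

Let $D\subset\R^d$ be compact and convex, with Euclidean diameter at most $\rho$. We consider
\begin{equation}
f^*=\min_{x\in D}f(x),\qquad f(x)=\frac1N\sum_{i=1}^Nf_i(x),
\end{equation}
and fix a minimizer $x^*$. Node $i$ has access to $f_i$, to the LMO, and to a common point $x^0\in D$. In round $t=0,1,\dots$ it may compute one gradient and call the LMO once. It then exchanges messages with its neighbours in an undirected graph $G^t$.

Bold letters denote tuples $\bu=(u_1,\dots,u_N)$ of vectors in $\R^d$. We use the inner product $\ip{\bu}{\bu'}=\frac1N\sum_i\ip{u_i}{u'_i}$ and its norm, and identify a vector with the tuple of its $N$ copies. Put
\[
\bar u=\frac1N\sum_iu_i,\qquad \bu_\perp=\bu-\bar u,\qquad
\gf(\bu)=(\nabla f_i(u_i))_i,\qquad \bh(x)=\gf(x)-\nabla f(x).
\]

\begin{assumption}\label{as:f}
Each $f_i$ is convex on $\R^d$ and has an $L$-Lipschitz gradient. For some $\delta\in(0,L]$,
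\begin{equation}\label{eq:sim}
\|\bh(x)-\bh(y)\|\le\delta\|x-y\|\qquad(x,y\in D).
\end{equation}
The nodes know $L$ and $\delta$.
\end{assumption}

Since $\bh(x)=(\gf(x))_\perp$, the similarity condition \eqref{eq:sim} \emph{always holds with $\delta=L$}. We write
\[
\kappa=L/\delta\ge1,\qquad \zeta=\|\bh(x^0)\|.
\]
We also use the standard inequality \cite[Theorem 2.1.5]{Nes}
\begin{equation}\label{eq:coco}
B_i(u,v):=f_i(u)-f_i(v)-\ip{\nabla f_i(v)}{u-v}\ge\frac1{2L}\|\nabla f_i(u)-\nabla f_i(v)\|^2.
\end{equation}

\subsection{Communication matrix}

An exchange in round $t$ replaces $\bu$ by $W^t\bu=(\sum_jW^t_{ij}u_j)_i$. Let $J=\frac1N\mathbf1\mathbf1^\top$.

\begin{assumption}\label{as:w}
For every $t$:
\begin{enumerate}
\item $W^t_{ij}=0$ if $i\ne j$ are not adjacent in $G^t$;
\item $W^t$ is nonnegative and doubly stochastic;
\item $\|W^t-J\|_2\le\lambda_t$, where $\lambda_t\in[0,1]$ is known to all nodes by the end of round $t$.
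\end{enumerate}
\end{assumption}

Metropolis weights satisfy the first two conditions on any graph. The value $\lambda_t=1$ places no restriction on $G^t$. The setting of \cite{VRG} corresponds to $\lambda_t\equiv\lambda<1$.

Define $H=H(T)$ as the largest integer $m\ge0$ such that $\{0,\dots,T-1\}$ contains $m$ disjoint intervals $I$ with
\begin{equation}\label{eq:H}
|I|\ge\kappa m,\qquad \prod_{t\in I}\lambda_t\le\frac12.
\end{equation}
Define $\Ht=\Ht(T)$ in the same way, with $1/(2\kappa)$ in place of $1/2$. Merging consecutive intervals gives
\begin{equation}\label{eq:HH}
\big\lfloor H/\lceil\log_22\kappa\rceil\big\rfloor\le\Ht\le H.
\end{equation}
The two indices coincide if $\delta=L$, and also if all $\lambda_t\in\{0,1\}$.

\subsection{Construction of the algorithm}

Put $\theta=1/(4\kappa)$. The procedure $\Mix$ multiplies its input by $W^t$ in consecutive rounds until the product of the corresponding $\lambda_t$ is at most $\theta$. Each call therefore applies a nonnegative doubly stochastic matrix $P$. It preserves means and feasibility, and
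\begin{equation}\label{eq:mix}
\|P\bu_\perp\|\le\theta\|\bu_\perp\|.
\end{equation}
We write $\Mix^K$ for $K$ successive calls, and set $A_k=k(k+1)/2$ and $\gamma_k=2/(k+1)$. Then
\[
A_k\gamma_k=k,\qquad A_k(1-\gamma_k)=A_{k-1},\qquad A_k\gamma_k^2\le2.
\]

Node $i$ keeps a correction $c_i$, chosen so that $f_i+\ip{c_i}{\cdot}$ approximates $f$ up to a constant near the current point. Between exchanges it takes an accelerated proximal step for this model, computed by Algorithm \ref{alg:cg}.

\begin{algorithm}[ht]
\caption{Decentralized conditional gradient method: one run with parameter $K$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\bx^0=\bz^0=x^0$, \quad $\bc^0=\Mix^K(\gf(x^0))-\gf(x^0)$
\FOR{$k=1,\dots,K$}
\STATE Consensus: $(\tilde\bx^k,\bw^k)=\Mix(\bx^{k-1},\bz^{k-1})$, \quad $\by^k=(1-\gamma_k)\tilde\bx^k+\gamma_k\bw^k$
\STATE Aggregation: $\bc^k=\Mix\big(\bc^{k-1}+\gf(\by^k)\big)-\gf(\by^k)$
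\STATE Local step: $z_i^k=\mathrm{CG}(\varphi_i^k,w_i^k,\lceil\kappa K\rceil)$ at every node $i$, where
\[
\varphi_i^k(z)=A_kf_i\big((1-\gamma_k)\tilde x_i^k+\gamma_kz\big)+k\ip{c_i^k}{z}+10\delta\|z-w_i^k\|^2
\]
\STATE $\bx^k=(1-\gamma_k)\tilde\bx^k+\gamma_k\bz^k$
\ENDFOR
\ENSURE $\hat\bx=\Mix^K(\bx^K)$
\end{algorithmic}
\end{algorithm}

The full method performs runs with $K=1,2,4,\dots$ and reports the output of the last completed run. It needs no knowledge of $T$, $N$, $\rho$ or $\zeta$. Every message consists of at most two vectors. All iterates lie in $D$, and $\bar c^k=0$ for all $k$.

\section{Theoretical estimates}

Throughout, $C$ and $c$ denote positive absolute constants.

\subsection{Upper bound on the convergence rate}\label{sec:up}

\begin{theorem}\label{th:up}
Let Assumptions \ref{as:f} and \ref{as:w} hold, and let $\Ht=\Ht(T)\ge24$. After $T$ rounds the nodes hold points $\hat x_i\in D$ with
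\begin{equation}\label{eq:up}
\frac1N\sum_{i=1}^Nf(\hat x_i)-f^*\le\frac{C}{\Ht^2}\Big(\delta\rho^2+2^{-\Ht/12}\,\frac{\zeta^2}{\delta}\Big),
\qquad \|\hat\bx_\perp\|^2\le2^{-\Ht/12}\rho^2.
\end{equation}
\end{theorem}

By convexity, the first bound also holds at the mean of the outputs. The term with $\zeta$ is dominated by the other one as soon as $\Ht\ge24\log_2(\zeta/(\delta\rho))$.

The proof uses three lemmas. The first is the usual gap estimate \cite{Jaggi}, which we prove for completeness.

\begin{lemma}\label{lem:cg}
If $\varphi$ is convex with an $L'$-Lipschitz gradient on $D$, the output $z$ of Algorithm \ref{alg:cg} satisfies $\ip{\nabla\varphi(z)}{z-u}\le L'\rho^2/s$ for all $u\in D$.
\end{lemma}

\begin{proof}
Let $\Gamma=L'\rho^2$ and $\Delta_j=\varphi(u_j)-\min_D\varphi$. Then $G_j\ge\Delta_j$ and $\Delta_{j+1}\le\Delta_j-\alpha_jG_j+\alpha_j^2\Gamma/2$. Induction gives $\Delta_j\le2\Gamma/(j+2)$ for $1\le j\le2s$, so $\Delta_{2s}\le\Gamma/s$. If $G_j>\Gamma/s$ for all $2s\le j<4s$, each of these $2s$ steps decreases $\Delta_j$ by more than $\Gamma/(2s^2)$. This would give $\Delta_{4s}<0$.
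\end{proof}

Fix a run. Let $\be^k=\bc^k+\bh(\bar x^k)$ be the error of the corrections. Since $\be^0=\Mix^K(\bh(x^0))$, we have $\|\be^0\|\le4^{-K}\zeta$. Define
\begin{gather*}
X_k=\sqrt{A_k}\,\|\bx^k_\perp\|,\qquad Z_k=\|\bz^k_\perp\|,\qquad M_k=\|\bar z^k-\bar z^{k-1}\|,\\
Y_k=k\|\by^k_\perp\|,\qquad S_k=k\|\be^k\|,\qquad R_k=\sqrt{A_{k-1}}\,\|\bh(\bar x^k)-\bh(\bar x^{k-1})\|.
\end{gather*}
The same letter without an index denotes the $\ell_2$ norm over $k=1,\dots,K$; for example, $Z^2=\sum_{k=1}^KZ_k^2$. Note that $X_0=Z_0=0$.

\begin{lemma}\label{lem:track}
We have $X\le2Z$ and $S\le2\|\be^0\|+4\theta R+5\delta M+4\delta Z$.
\end{lemma}

\begin{proof}
Lines 3 and 6 of Algorithm \ref{alg:main}, inequality \eqref{eq:mix} and $k(1-\gamma_k)\le\sqrt{2A_{k-1}}$ give
\[
X_k\le\theta X_{k-1}+\sqrt2\,Z_k,\qquad Y_k\le\theta(\sqrt2\,X_{k-1}+2Z_{k-1}).
\]
Since $\theta\le1/4$, the triangle inequality in $\ell_2$ yields $X\le2Z$ and $Y\le5\theta Z$.

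Let $P$ be the matrix applied in line 4, and put $\mathbf r^k=\gf(\by^k)-\gf(\bar y^k)$, so that $\|\mathbf r^k\|\le L\|\by^k_\perp\|$. Because $P-I$ annihilates constant tuples,
\[
\bc^k+\bh(\bar y^k)=P\big(\bc^{k-1}+\bh(\bar y^k)\big)+(P-I)\mathbf r^k_\perp.
\]
The tuple $\bc^{k-1}+\bh(\bar y^k)$ has mean zero. Moreover, $\bar x^k-\bar y^k=\gamma_k(\bar z^k-\bar z^{k-1})$, so $\|\bh(\bar x^k)-\bh(\bar y^k)\|\le\delta\gamma_kM_k$. Hence
\[
\|\be^k\|\le\theta\|\be^{k-1}\|+\theta\|\bh(\bar x^k)-\bh(\bar x^{k-1})\|+(1+\theta)\big(\delta\gamma_kM_k+L\|\by^k_\perp\|\big).
\]
For $k\ge2$ we have $k\le2(k-1)$ and $k\le2\sqrt{A_{k-1}}$. Multiplying by $k$, we obtain
\[
S_k\le\tfrac12S_{k-1}+2\theta R_k+\tfrac52\delta M_k+\tfrac54LY_k.
\]
For $k=1$ we have $\by^1=x^0$ and $\mathbf r^1=0$, so $S_1\le\|\be^0\|+\delta M_1$. Therefore
\[
S\le\|\be^0\|+\tfrac12S+2\theta R+\tfrac52\delta M+\tfrac54LY.
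\]
It remains to use $LY\le5L\theta Z\le\frac54\delta Z$.
\end{proof}

\begin{lemma}\label{lem:desc}
We have
\[
A_K\big(f(\bar x^K)-f^*\big)\le32\delta\rho^2-10\delta M^2-\frac{75}8\delta Z^2-\frac{R^2}{6L}+L\theta^2X^2+SZ.
\]
\end{lemma}

\begin{proof}
Fix $k$, and put $\bg=\gf(\bx^k)$ and $\bxi=\bg-\gf(\bar x^k)$. Let $B(u)=\frac1N\sum_iB_i(u,x_i^k)$. The function $f-B$ is an affine minorant of $f$ with gradient $\bar g$. Put $\Phi_k=A_k(f(\bar x^k)-f^*)$. Since $A_k\bar x^k=A_{k-1}\bar x^{k-1}+k\bar z^k$,
\begin{equation}\label{eq:d1}
\Phi_k-\Phi_{k-1}\le A_kB(\bar x^k)-A_{k-1}B(\bar x^{k-1})+k\ip{\bar g}{\bar z^k-x^*}.
\end{equation}
We have $\bar c^k=0$, $\bg+\bc^k=\bxi+\be^k+\nabla f(\bar x^k)$ and $k\bz^k_\perp=A_k\bx^k_\perp-A_{k-1}\tilde\bx^k_\perp$. Thus the last term of \eqref{eq:d1} equals
\begin{equation}\label{eq:d2}
k\ip{\bg+\bc^k}{\bz^k-x^*}-k\ip{\be^k}{\bz^k_\perp}-A_k\ip{\bxi}{\bx^k_\perp}+A_{k-1}\ip{\bxi}{\tilde\bx^k_\perp}.
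\end{equation}
By \eqref{eq:coco}, \eqref{eq:mix} and Young's inequality,
\begin{align*}
\ip{\bxi}{\bx^k_\perp}&=B(\bar x^k)+\frac1N\sum_iB_i(x_i^k,\bar x^k)\ge B(\bar x^k)+\frac{\|\bxi\|^2}{2L},\\
A_{k-1}\ip{\bxi}{\tilde\bx^k_\perp}&\le A_{k-1}\frac{\|\bxi\|^2}{4L}+L\theta^2X_{k-1}^2,\\
B(\bar x^{k-1})+\frac{\|\bxi\|^2}{4L}&\ge\frac{\|\bg-\gf(\bar x^{k-1})\|^2}{2L}+\frac{\|\bxi\|^2}{4L}\ge\frac{\|\gf(\bar x^k)-\gf(\bar x^{k-1})\|^2}{6L}.
\end{align*}
The last norm is at least $\|\bh(\bar x^k)-\bh(\bar x^{k-1})\|$. Substituting into \eqref{eq:d1} and \eqref{eq:d2}, the term $A_kB(\bar x^k)$ cancels and we get
\begin{equation}\label{eq:d3}
\Phi_k-\Phi_{k-1}\le k\ip{\bg+\bc^k}{\bz^k-x^*}+S_kZ_k-\frac{R_k^2}{6L}+L\theta^2X_{k-1}^2.
\end{equation}

The gradient of $\varphi_i^k$ is Lipschitz with constant $2L+20\delta\le22L$, and
\[
\nabla\varphi_i^k(z_i^k)=k(g_i+c_i^k)+20\delta(z_i^k-w_i^k).
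\]
Apply Lemma \ref{lem:cg} with $u=x^*$ and average over the nodes:
\[
k\ip{\bg+\bc^k}{\bz^k-x^*}\le\frac{22\delta\rho^2}K+10\delta\big(\|\bw^k-x^*\|^2-\|\bz^k-x^*\|^2-\|\bz^k-\bw^k\|^2\big).
\]
Here $\|\bz^k-\bw^k\|\ge M_k$, and \eqref{eq:mix} gives $\|\bw^k-x^*\|^2\le\|\bz^{k-1}-x^*\|^2-\frac{15}{16}Z_{k-1}^2$. Insert these bounds into \eqref{eq:d3} and sum over $k$. The claim follows from $\Phi_0=0$, $\|\bz^0-x^*\|\le\rho$ and $\|\bz^K-x^*\|\ge Z_K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:up}]
Since $L\theta^2\le\delta/16$, we have $4\theta RZ\le R^2/(6L)+\frac32\delta Z^2$. Lemma \ref{lem:track} and Young's inequality now give
\[
SZ\le\frac{\|\be^0\|^2}\delta+\frac{R^2}{6L}+\frac52\delta M^2+9\delta Z^2,\qquad L\theta^2X^2\le\frac\delta4Z^2.
\]
The output has mean $\bar x^K$, so smoothness gives
\[
A_K\Big(\frac1N\sum_if(\hat x_i)-f(\bar x^K)\Big)\le\frac{L\theta^2}2X_K^2\le\frac\delta8Z^2.
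\]
As $9+\frac14+\frac18=\frac{75}8$, Lemma \ref{lem:desc} shows that every completed run satisfies
\begin{equation}\label{eq:run}
\frac1N\sum_if(\hat x_i)-f^*\le\frac{32\delta\rho^2+16^{-K}\zeta^2/\delta}{A_K},\qquad\|\hat\bx_\perp\|^2\le16^{-K}\rho^2.
\end{equation}

It remains to count completed runs. Take the $\Ht$ intervals from the definition of $\Ht$, and let $K\le\Ht$. A call of $\Mix$ ends within the next two full intervals, because $(2\kappa)^{-2}\le\theta$. A local step lasts $4\lceil\kappa K\rceil$ rounds and ends within the next four. A run has $4K$ calls of $\Mix$ and $K$ local steps, so it uses at most $12K$ intervals. The runs with parameters $1,2,4,\dots,K$ together use at most $24K$. Hence the last completed run has $K>\Ht/48$, and \eqref{eq:run} implies \eqref{eq:up}.
\end{proof}

\begin{corollary}\label{cor:const}
Let Assumptions \ref{as:f} and \ref{as:w} hold with $\lambda_t\equiv\lambda<1$, and let $\zeta\le\delta\rho$. For $T\ge C(\kappa+\chi\log2\kappa)$ the error is
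\[
O\Big(\frac{L\rho^2}T+\frac{\chi^2\log^2(2\kappa)\,\delta\rho^2}{T^2}\Big).
\]
Accuracy $\varepsilon\le\delta\rho^2$ is reached with
\[
N_{\rm orcl}=O\Big(\frac{L\rho^2}\varepsilon\Big),\qquad N_{\rm comm}=O\Big(\chi\log(2\kappa)\sqrt{\frac{\delta\rho^2}\varepsilon}\Big)
\]
oracle calls per node and exchanges, respectively.
\end{corollary}

\begin{proof}
On an interval of length $b=\lceil\chi\ln2\kappa\rceil$ the product of the $\lambda_t$ is at most $1/(2\kappa)$. Hence $\Ht\ge\lfloor\min\{\sqrt{T/(2\kappa)},T/b\}\rfloor$, which gives the first claim. For the second, $K=O(\sqrt{\delta\rho^2/\varepsilon})$ suffices in \eqref{eq:run}. The runs up to $K$ use $O(\kappa K^2)$ oracle calls and $O(bK)$ exchanges.
\end{proof}

The next two remarks complete the comparison with \cite{VRG}, whose basic method does not use $\lambda$ and whose functions are required to be convex and smooth only on $D$.

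\begin{remark}
Let $\delta=L$ in Corollary \ref{cor:const}, and suppose that $\lambda$ is unknown. Let each call of $\Mix$ last exactly $K$ rounds. A run then takes $8K^2$ rounds, and \eqref{eq:mix} holds once $K\ge\chi\ln4$. So the error is $O(L\rho^2/T)$ for all $T\ge C\chi^2$.
\end{remark}

\begin{remark}
Suppose that the $f_i$ are convex with $L$-Lipschitz gradients only on $D$, so that \eqref{eq:coco} is unavailable. Run $\Mix$ with $\theta=1/(16\kappa\sqrt K)$. Lemmas \ref{lem:cg} and \ref{lem:track} are unaffected. In Lemma \ref{lem:desc} use $B_i\ge0$ and $A_{k-1}\ip{\bxi}{\tilde\bx^k_\perp}\le L\theta X_kX_{k-1}$. This replaces $L\theta^2X^2-R^2/(6L)$ by $L\theta X^2\le\delta Z^2/4$. Since $\|\bar x^k-\bar x^{k-1}\|\le\gamma_k\rho$, we have $R\le\sqrt{2K}\,\delta\rho$, and so $4\theta RZ\le\delta\rho^2+\frac32\delta Z^2$. Thus \eqref{eq:run} holds with $33$ in place of $32$. In Corollary \ref{cor:const}, $N_{\rm orcl}$ is unchanged and the logarithm in $N_{\rm comm}$ becomes $\log(2L\rho^2/\varepsilon)$.
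\end{remark}

\subsection{Random communication matrix}

The matrices may also be random. They need not be independent or identically distributed.

\begin{assumption}\label{as:rand}
Conditions 1 and 2 of Assumption \ref{as:w} hold almost surely. There are deterministic numbers $\lambda_t\in[0,1]$, known to the nodes, such that for all $x\in\R^N$
\[
\E\big[\|(W^t-J)x\|^2\mid W^0,\dots,W^{t-1}\big]\le\lambda_t^2\|x\|^2.
\]
\end{assumption}

\begin{theorem}\label{th:rand}
With Assumption \ref{as:rand} in place of Assumption \ref{as:w}, the error bounds of Theorem \ref{th:up} and Corollary \ref{cor:const} hold in expectation.
\end{theorem}

\begin{proof}
The schedule of the method is deterministic. Give random tuples the inner product $\E\ip{\bu}{\bu'}$, and define $X_k,Y_k,Z_k,M_k,S_k,R_k$ with its norm. By successive conditioning, \eqref{eq:mix} holds in this norm whenever $\bu$ is determined before the call of $\Mix$.

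Section \ref{sec:up} applies \eqref{eq:mix} only to such tuples: to $\bx^{k-1}$ and $\bz^{k-1}$ in line 3, to $\bc^{k-1}+\bh(\bar y^k)$ and $\mathbf r^k$ in line 4, and to the inputs of the initial and final calls. Every other step is either a pathwise relation, of which we take the expectation, or the triangle, Cauchy--Schwarz or Young inequality. Hence \eqref{eq:run} holds in expectation, and the count of completed runs is the same.
\end{proof}

The random model of \cite{VRG} assumes $\E\|(W^t-J)x\|\le\lambda\|x\|$. For independent nonnegative matrices this implies Assumption \ref{as:rand} with $\lambda_t=\sqrt\lambda$, because $\|W^t-J\|_2\le1$. This at most doubles $\chi$.

\subsection{Lower bound on the convergence rate}

The lower bound holds for a wider class of methods. Fix any integer $Q\ge1$. In each round a node may make one LMO call and up to $Q$ first-order calls. A first-order call returns $f_i(x)$ and $\nabla f_i(x)$ at any chosen point with $\|x-x^0\|\le\rho$. The node then sends arbitrary messages to its neighbours. The method may be randomized and may know all graphs in advance, but it learns about $D$ and the $f_i$ only through the oracles. After $T$ rounds each node must return a point of $D$.

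\begin{theorem}\label{th:low}
Fix $T$, $Q$, $\rho>0$, $0<\delta\le L$ and any $\lambda_0,\dots,\lambda_{T-1}\in[0,1]$. There are a dimension $d$ and a network with Metropolis weights satisfying Assumption \ref{as:w} for which the following holds. For every method there is a problem, with an LMO, that satisfies Assumption \ref{as:f} and $\zeta\le\delta\rho$, such that with probability at least $1/2$ every convex combination $x$ of the outputs has
\[
f(x)-f^*\ge\frac{c\,\delta\rho^2}{(H(T)+1)^2}.
\]
\end{theorem}

We first construct the network. A \emph{path in an interval} of rounds is a walk that, in each round $t$ of the interval, either stays in place or crosses one edge of $G^t$.

\begin{lemma}\label{lem:net}
There are graphs $G^0,\dots,G^{T-1}$ whose Metropolis matrices satisfy $\|W^t-J\|_2\le\lambda_t$, and disjoint sets $V_0,V_1$ of $N/3$ nodes each, with the following property. If an interval $I$ contains a path from one of these sets to the other, then $\sum_{t\in I}(1-\lambda_t)\ge1/6$.
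\end{lemma}

\begin{proof}
Choose $N$ divisible by $3$ with $N(1-\lambda_t)\ge1$ whenever $\lambda_t<1$. Split the nodes into equal parts $V_0,V_1,V_2$. If $1-\lambda_t\ge1/6$, take the complete graph, for which $W^t=J$. Otherwise declare the next $h_t=\lceil N(1-\lambda_t)\rceil\le2N(1-\lambda_t)$ nodes of $V_2$, in cyclic order, to be hubs. Join each hub to all other nodes, and add no further edges. Every edge has Metropolis weight $1/N$. The eigenvalues of the Laplacian on $\mathbf1^\perp$ lie in $\{h_t,N\}$, so $\|W^t-J\|_2\le1-h_t/N\le\lambda_t$.

If $\sum_{t\in I}(1-\lambda_t)<1/6$, then no graph in $I$ is complete and no node is a hub twice in $I$. Every move of a path that starts in $V_0\cup V_1$ then goes from a non-hub to a current hub. Once the path has moved, it therefore stays in $V_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
By translation and scaling, assume $x^0=0$ and $\rho=3$. Put
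\[
n=5H(T)+6,\qquad m=\lceil\kappa n\rceil,\qquad n'=n(m+2),\qquad\sigma=n^{-1/2}.
\]

\emph{Step 1: the problem.} Take a uniformly random orthonormal system $u_1,\dots,u_{n'}$ in $\R^d$. Divide it into $n$ consecutive blocks, and name the vectors of block $j$, in order, $p_j,e_{j1},\dots,e_{jm},q_j$. Define
\[
b_0=0,\qquad a_{jr}=b_{j-1}+\sigma p_j+e_{jr},\qquad b_j=b_{j-1}+\sigma(p_j+q_j).
\]
List these points as $v_0,\dots,v_\Lambda$ in the order $b_0,a_{11},\dots,a_{1m},b_1,a_{21},\dots,b_n$. Their pairwise distances are at most $2$. For a small $\tau>0$, put $\epsilon_l=3\sqrt{n'}\,\tau(\Lambda-l)$. Let $D$ be the convex hull of the closed balls with centres $v_l$ and radii $\epsilon_l$. We require $\epsilon_0\le1/2$, so that $D$ has diameter at most $3$. On a query $y\ne0$, the LMO returns $v_l-\epsilon_ly/\|y\|$ for the first $l$ that minimizes $\ip y{v_l}-\epsilon_l\|y\|$. On $y=0$ it returns $0$.

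Let $\psi(s)=\frac12\max\{|s|-6\tau,0\}^2$, and define the links
\[
\phi_0(x)=\psi(\sigma-\ip{p_1}x),\qquad\phi_j(x)=\psi(\ip{q_j-p_{j+1}}x)\quad(1\le j<n).
\]
In the network of Lemma \ref{lem:net}, the nodes of $V_0$ own the even links and the nodes of $V_1$ own the odd links. Set
\[
f_i(x)=L\sum_{j,r}\psi(\ip{e_{jr}}x)+\frac\delta2\sum_{j\text{ owned by }i}\phi_j(x).
\]
The terms of $f_i$ depend on mutually orthogonal directions. The first sum is $L$-smooth and common to all nodes, and the second is $\delta$-smooth. Hence Assumption \ref{as:f} holds, and $\zeta\le\delta\sigma/2\le\delta\rho$. Also
\[
f(x)=L\sum_{j,r}\psi(\ip{e_{jr}}x)+\frac\delta6\sum_{j=0}^{n-1}\phi_j(x),\qquad f^*=f(b_n)=0.
\]

\emph{Step 2: points almost orthogonal to $q_n$ have large error.} First let $\tau=0$, and consider a convex combination $x=\sum_{j<n}\mu_jb_j+\sum_{j,r}\omega_{jr}a_{jr}$ that omits $b_n$. The argument of $\psi$ in $\phi_j(x)$ equals $\sigma\mu_j$, and $\ip{e_{jr}}x=\omega_{jr}$. The weights sum to one, so by Cauchy--Schwarz and $m\le2\kappa n$,
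\[
f(x)=\frac L2\sum_{j,r}\omega_{jr}^2+\frac\delta{12n}\sum_{j<n}\mu_j^2\ge\Big(\frac{2nm}L+\frac{12n^2}\delta\Big)^{-1}\ge\frac\delta{16n^2}.
\]
Now let $\tau>0$. Among the $v_l$, only $b_n$ has a component along $q_n$. So any $x\in D$ with $|\ip{q_n}x|\le3\tau$ is within distance $O(\tau)$ of a combination as above, with a constant that depends only on $n$ and $m$. By continuity we can fix $\tau>0$, independently of $d$ and of the orthonormal system, such that
\begin{equation}\label{eq:bad}
x\in D,\quad|\ip{q_n}x|\le3\tau\quad\Longrightarrow\quad f(x)\ge\frac\delta{32n^2}.
\end{equation}

\emph{Step 3: levels.} By adding dummy calls, assume that in every round each node makes $Q$ first-order calls, then one LMO call, then $Q$ more first-order calls. Assign to each node a level $\nu$, initially $0$. The vectors $u_s$ with $s>\nu$ are called hidden. Levels change only by the following rules.
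\begin{itemize}
\item If $u_{\nu+1}=p_{j+1}$, a first-order call at an owner of $\phi_j$ raises the level by one.
\item If $u_{\nu+1}$ is one of the $e_{jr}$ or $q_j$, an LMO call raises the level by one.
\item In an exchange, a node takes the largest of its own level and the levels of its neighbours.
\end{itemize}
Thus the levels depend only on the graphs.

We claim that $q_n$ is hidden at every node after $T$ rounds. Otherwise, trace the level $n'$ back through the calls and exchanges that produced it. This gives a path along which the level passes through every value. On this path the calls that reveal $p_1,\dots,p_n$ occur in rounds $t_1\le\dots\le t_n<T$, alternately in $V_0$ and $V_1$. Between two consecutive such calls the path contains $m+1$ LMO calls, and these lie in different rounds. So each interval $[t_j,t_{j+1})$ has length at least $m\ge\kappa n$. By Lemma \ref{lem:net}, the product of the $\lambda_t$ over it is at most $e^{-1/6}$. There are $n-1=5(H+1)$ such intervals, and $e^{-5/6}<1/2$. Merging them in groups of five gives $H+1$ disjoint intervals of length at least $\kappa(H+1)$ with product at most $1/2$. This contradicts the definition of $H$.

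\emph{Step 4: the oracles respect the levels.} Call a query or an output $y$ at level $\nu$ \emph{good} if $|\ip y{u_s}|\le\tau\|y\|$ for all $s>\nu$. Let $\nu'$ be the level after a call. We show that the answer to a good query is a function of $y$ and $u_1,\dots,u_{\nu'}$.

For a first-order call we have $\|y\|\le3$. Every term of $f_i$ that involves a hidden vector then has an argument of absolute value at most $6\tau$, and vanishes together with its gradient. The only exception is $\phi_j$ when $u_{\nu+1}=p_{j+1}$. If node $i$ owns this link, then $\nu'=\nu+1$, as required.

For an LMO call with $y\ne0$, let $v_{l_0}$ be the last listed point in the span of $u_1,\dots,u_{\nu'}$. It is $a_{jr}$ if $u_{\nu+1}=e_{jr}$, and $b_j$ if $u_{\nu+1}$ is $q_j$ or $p_{j+1}$. In each case $v_l-v_{l_0}$ lies in the span of $\{u_s:s>\nu\}$ for all $l>l_0$. Therefore
\[
|\ip y{v_l-v_{l_0}}|\le2\sqrt{n'}\,\tau\|y\|<(\epsilon_{l_0}-\epsilon_l)\|y\|,
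\]
and the oracle selects an index $l\le l_0$.

\emph{Step 5: all queries are good with probability at least $1/2$.} Consider an auxiliary execution in which every query, good or not, is answered by the truncated rules of Step 4. That is, terms of $f_i$ that involve a vector $u_s$ with $s>\nu'$ are dropped, and so are indices $l>l_0$. In this execution a query or output $y$ at level $\nu$ depends only on the random seed and on $u_1,\dots,u_\nu$. Given these, each hidden $u_s$ is uniform on the unit sphere of a subspace of dimension $d-\nu$. By Markov's inequality,
\[
\Pr\big(|\ip y{u_s}|>\tau\|y\|\big)\le\frac1{\tau^2(d-n')}.
\]
The number of pairs $(y,s)$ is bounded independently of $d$. So for large $d$ all queries and outputs are good with probability at least $1/2$.

On this event the auxiliary and the true executions coincide, by induction over the calls. By Step 3, every convex combination of the outputs then satisfies the hypothesis of \eqref{eq:bad}. By Fubini's theorem, some fixed orthonormal system has this property with probability at least $1/2$ over the seed. Since $n\le6(H+1)$, the theorem follows.
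\end{proof}

Theorems \ref{th:up} and \ref{th:low}, together with \eqref{eq:HH}, give the minimax rate.

\begin{corollary}\label{cor:minimax}
Fix a sequence $(\lambda_t)$ with $\Ht(T)\ge24$. Consider all dimensions, problems and networks that satisfy Assumptions \ref{as:f} and \ref{as:w} and $\zeta\le\delta\rho$. The best achievable worst-case expected error after $T$ rounds lies between $c\delta\rho^2/H^2$ and $C\delta\rho^2/\Ht^2$. In particular:
\begin{enumerate}
\item without a similarity restriction $(\delta=L)$, it is $\Theta(L\rho^2/H^2)$;
\item if all $\lambda_t\in\{0,1\}$, it is $\Theta(\delta\rho^2/H^2)$ for every $\delta$;
\item in all cases the two bounds differ by a factor $O(\log^22\kappa)$.
\end{enumerate}
\end{corollary}

For constant $\lambda$, an interval in \eqref{eq:H} has length at least $\chi/2$, so $H\le\min\{\sqrt{T/\kappa},2T/\chi\}$. Both terms of the error bound in Corollary \ref{cor:const} are therefore necessary, up to the factor $\log^22\kappa$ in the second.

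\section{An example: heavy-tailed outages}\label{sec:ex}

Let $\delta=L$ and $\zeta\le L\rho$. Suppose that the graph is complete, with $\lambda_t=0$, in the active rounds $t_j=\ell_1+\dots+\ell_j-1$, and empty, with $\lambda_t=1$, in all other rounds. Here the nodes observe $\lambda_t$ directly. Let the waiting times $\ell_j$ be independent, with $\Pr(\ell_j\ge s)=s^{-\alpha}$ for $s=1,2,\dots$, where $0<\alpha<1$. We say that a quantity has order $a_T$ in probability if its ratio to $a_T$ and the inverse ratio are bounded in probability as $T\to\infty$.

\begin{corollary}
The minimax error for the realized schedule has order $L\rho^2\,T^{-2\alpha/(1+\alpha)}$ in probability.
\end{corollary}

\begin{proof}
Let $n$ be the number of active rounds before $T$, and put $\Sigma(m)=\sum_{j\le n}\min(\ell_j,m)$.

If $\Sigma(m)\ge2m^2$, then $H\ge m$. Indeed, merge consecutive pieces $(t_{j-1},t_j]$, where $t_{-1}=-1$, until their truncated lengths add up to at least $m$. Each group contains an active round and uses less than $2m$ of the sum.

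Conversely, let $H\ge m$. Shrink $m$ of the intervals to length exactly $m$, keeping an active round in each. They cover $m^2$ rounds, all within distance less than $m$ of one of $t_1,\dots,t_n$. Hence $m^2\le2\Sigma(m)+m$.

Put $\mu(m)=\E\min(\ell_1,m)=\sum_{s\le m}s^{-\alpha}\asymp m^{1-\alpha}$. We have $\Pr(n\ge r)\le(1-(T+1)^{-\alpha})^r$, and Markov's inequality gives $\Pr(n<r)\le r\mu(T)/T$. So $n$ has order $T^\alpha$ in probability. The sum $\sum_{j\le r}\min(\ell_j,m)$ has mean $r\mu(m)$ and variance at most $mr\mu(m)$. For $r\asymp T^\alpha$ and $m\asymp T^{\alpha/(1+\alpha)}$, its ratio to its mean therefore tends to one in probability. By monotonicity in $r$, the ratio $\Sigma(m)/m^2$ has order $T^\alpha/m^{1+\alpha}$ in probability. Taking $m$ to be a small or a large multiple of $T^{\alpha/(1+\alpha)}$ shows that $H$ has order $T^{\alpha/(1+\alpha)}$ in probability. Now apply Corollary \ref{cor:minimax}.
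\end{proof}

Counting LMO calls alone gives a lower bound of order $T^{-1}$, and counting exchanges alone gives $T^{-2\alpha}$. Neither is attainable for any $\alpha\in(0,1)$. The standard guarantee for one conditional gradient step per active round is $T^{-\alpha}$, which is not optimal. For $\alpha=1/2$ these three rates are $T^{-1}$, $T^{-1}$ and $T^{-1/2}$, while the minimax rate is $T^{-2/3}$.

\section{Conclusion}

For smooth convex problems with a common feasible set and $\zeta\le L\rho$, small error $\varepsilon$ is attainable in the worst case exactly when the network supplies, up to constant factors, $\sqrt{L\rho^2/\varepsilon}$ disjoint contracting intervals, each of length $\sqrt{L\rho^2/\varepsilon}$. Long outages cannot make up for short intervals, and bursts of communication cannot make up for too few of them.

The upper bound for general sequences requires the nodes to learn the numbers $\lambda_t$, and the lower bound requires a large dimension. For $\delta$-similar functions and general sequences, we do not know whether the factor $\log^2(2L/\delta)$ between the two bounds can be removed.

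\end{document}
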